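# Statistics of wrong candidates in typical set decoding of large-degree Gallager codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical set decoding fails when a second typical noise vector satisfies the parity checks. We ask how many such vectors there are when it fails. We treat regular Gallager codes of fixed rate and sufficiently large fixed degrees, with noise of prescribed weight. The noise level lies in the narrow interval below the threshold where the replica method predicts that the error exponent freezes at a replica number $0<\rho_g<1$. For almost all codes, we prove that the number of wrong candidates, given a failure, converges to the Sibuya law with generating function $1-(1-x)^{\rho_g}$. Thus $\rho_g$ is the limiting probability that a failure is a two-way tie, and a list of fixed size gains only an explicit constant factor. We deduce the law from conditions on pairs of candidates, by an argument that does not use sparsity.

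---

Information theory (IT) and statistical physics both estimate the error probability of a code through moments of the number $V$ of wrong candidates left to the decoder. The IT analysis of typical set decoding [1, 12] uses the first moment. Kabashima, Nakamura and van Mourik [8] studied the moments of order $\rho$ by the replica method. They predicted that, just below the error threshold, the exponent of these moments freezes at a replica number $\rho_g$. In their calculation $\rho_g$ is a saddle point parameter.

This Letter shows that $\rho_g$ can be observed at the output of the decoder. We determine the law of $V$ conditioned on the exponentially rare event that decoding fails, and find that $\rho_g$ is its only parameter.

The code is Gallager's code [6] of length $M$ and design rate $R=1-C/K$. Each bit has $C$ sockets, each of the $MC/K$ checks has $K$ sockets, and a uniformly random matching of the sockets defines the parity check matrix $H$. Neighbours are counted with multiplicity. We write noise vectors as $\sigma\in\{\pm1\}^M$, with $-1$ for a flipped bit, so that the syndrome $z=H\sigma$ has entries $z_a=\prod_{i\in a}\sigma_i$.

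As in the calculation of [8], a vector is *typical* when its weight is exactly $w=\lfloor pM\rfloor$. The true noise is uniform on the typical vectors, and $V$ counts the other typical vectors with the same syndrome. The type II error probability is $P_{II}=P(V\ge1)$. Here $P$ and $\langle\cdot\rangle$ refer to the noise, for a fixed $H$.

Let $h$ be the binary entropy in nats. Define Shannon's limit $p_*<1/2$ by $h(p_*)=(1-R)\ln2$, and put $\kappa=(1-2p_*)^K$. The symbol $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$ at fixed $R$.

**Theorem 1.** *Fix $R\in(0,1)$, and let $K$ be sufficiently large with $C=(1-R)K$ an integer. There are noise levels $p_b<p_c<p_*$ and a continuous decreasing function $\rho_g$, mapping $(p_b,p_c)$ onto $(0,1)$, with*
$$\rho_g(p)=\frac{(1-R)\ln2-h(p)}{(1-R)\kappa^2}-\frac12+o_K(1).\tag{1}$$
*For each $p\in(p_b,p_c)$ the following limits hold as $M\to\infty$, in probability over $H$.*

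*(i) For every $k\ge1$,*
$$P(V=k\mid V\ge1)\to\frac{\rho_g}{k}\prod_{j=1}^{k-1}\Big(1-\frac{\rho_g}{j}\Big).\tag{2}$$

*(ii) For $0\le\rho\le1$, with $\langle V^0\rangle$ read as $P_{II}$,*
$$-M^{-1}\ln\langle V^\rho\rangle\to\mathcal E(\max\{\rho,\rho_g\}).$$
*The function $\mathcal E$, defined in (13) below, is strictly concave, vanishes at $0$ and is maximal at $\rho_g$.*

The law (2) is Sibuya's distribution [18], whose generating function is $1-(1-x)^{\rho_g}$. Part (ii) identifies its parameter as the freezing point of [8].

A decoder that may output $k$ candidates fails when $V\ge k$. Its error probability is therefore asymptotic to
$$P_{II}\prod_{j<k}(1-\rho_g/j),$$
and the product decays only as $k^{-\rho_g}/\Gamma(1-\rho_g)$. Dense random linear codes behave differently. Averaged over that ensemble, $\langle V(V-1)\rangle\le\langle V\rangle^2$, so below capacity a list of two at least doubles the type II exponent.

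Earlier work concerns exponents or worst-case lists. Mora and Rivoire [15] obtained error exponents of Gallager codes by the non-rigorous cavity method. Macris and Vuffray [13] used expansion to prove that the Bethe free energy is exact at high noise. List decoding exponents of random codes are studied in [14], and worst-case list sizes of sparse codes in [16, 19]. We know of no earlier limit law for the list of a sparse code conditioned on a decoding failure.

The Sibuya law is known to be a Poisson mixture [3]. To obtain it for a fixed code, we adapt the idea of Liggett [11] and of Ruzmaikina and Aizenman [17] that invariance under random displacements forces Poisson statistics.

We begin with a property of all linear codes. Isoperimetry was applied to their error probabilities by Tillich and Zémor [20].

**Theorem 2.** *For each $p\in(0,1/2)$ there is $c>0$ such that, for every linear code of sufficiently large length $M$ and every $k\ge2$,*
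$$P(V\ge k)\le 2P_{II}^{\,1+c\ln(k/2)/M}.$$

*Proof.* Apply $T$ random transpositions to the coordinates of the noise, where $T$ is Poisson with mean $\tau\le M$. We use the logarithmic Sobolev inequality of Lee and Yau [10] in the form given in [5]: a uniform typical vector lies in a given set of measure $\alpha$ both before and after this operation with probability at most $\alpha^{1+c'\tau/M}$.

The transpositions touch at most $2T$ coordinates. Among the typical vectors with a given syndrome, at most $4^T$ are alone in having their pattern on these coordinates. Each of the others agrees there with a second vector. The codeword separating the two is unchanged by the permutation, so the permuted vector still has $V\ge1$.

Hence a fraction at least $1-\mathbb E4^T/k=1-e^{3\tau}/k$ of the vectors with $V\ge k$ remains in $\{V\ge1\}$. Take $e^{3\tau}=k/2$. We may assume $k\le2^M$, so $\tau\le M$. ∎

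In particular, $V$ is tight given $V\ge1$ whenever $P_{II}$ is exponentially small.

We next show that the whole law of $V$ follows from information about pairs. Let $z^i$ be the syndrome obtained from $z$ by flipping bit $i$, and let $\mathcal N$ be the number of typical vectors with $V\ge1$. For $G>0$ put
$$q_U(\sigma)=\frac{e^{(G+U)\sigma}}{2\cosh(G+U)},\qquad r(U)=\sum_{\sigma=\pm1}q_U(\sigma)e^{-2G\sigma}=\frac{\cosh(G-U)}{\cosh(G+U)}.$$
Distances between laws are measured in the bounded Lipschitz metric.

**Theorem 3.** *Consider any sequence of linear codes with $0<P_{II}\le e^{-cM}$. Let $0<U_0<G$, let $n$ be real, and let $\pi$ be a law on $[-U_0,U_0]$ with infinite support such that*
$$\pi(-dU)=r(U)^n\pi(dU).\tag{3}$$
*Suppose there are fields $U_i(z)\in[-U_0,U_0]$ with two properties.*

*(a) Uniformly in $z$,*
$$M^{-1}\sum_i|U_i(z^i)+U_i(z)|\to0,\qquad M^{-2}\sum_{i,j}|U_i(z^j)-U_i(z)|\to0.$$

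*(b) For every $\epsilon>0$ and $L$, all but $o(\mathcal N)$ syndromes $z$ satisfy the following. For any two distinct solutions $\sigma,\sigma'$ of $H\sigma=z$ with weights within $L$ of $w$, the empirical law of $(U_i(z),\sigma_i,\sigma_i')$ is within $\epsilon$ of $\pi(dU)q_U(\sigma)q_U(\sigma')$.*

*Then $\langle x^V\mid V\ge1\rangle\to1-(1-x)^{n-1}$ for $0\le x\le1$.*

*Proof.* Let $\nu$ give mass $1/\mathcal N$ to every syndrome, and let $Z(z)$ count the typical solutions. Then $Z1_{Z\ge2}\,\nu$ is a probability measure, under which $Z-1$ has the conditional law of $V$. By Theorem 2 it suffices to identify the limit along a subsequence on which this law converges.

For $0\le t\le1$ put
$$g_t(Z)=(1-t)^Z-1+tZ,\qquad\Psi(t)=\lim\nu[g_t(Z)].$$
The function $g_t$ vanishes for $Z\le1$. For the limiting law of $V$ we have $\Psi'(t)=1-\mathbb E(1-t)^V$, and so $\Psi'(1)=1$. It therefore suffices to prove that $\Psi(t)$ is proportional to $t^n$.

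*Step 1: random flips.* The *level* $j$ of a solution is its weight minus $w$. Flipping bit $i$ preserves $\nu$, maps the solutions of $z$ bijectively to those of $z^i$, and adds $\sigma_i$ to the level. We flip $L$ independent uniform bits, and say that a solution *lands* if its final level is $0$.

The *list* of $z$ consists of its solutions with $|j|\le3L$ and $j\equiv L\pmod2$. Consider lists with at least two members. By (b), outside a set of vanishing mass, any two members land together after $3L$ flips with probability at least some $c_L>0$. Invariance of $\nu$ shows that these lists have bounded total mass. If a list has $k$ members, then at least $c_Lk/2$ of them land with probability at least $c_L/2$. So the list sizes are tight as well.

Describe a list by $\omega$, which consists of the levels $j_\alpha$ of its members and the empirical law of the columns $(U_i,(\sigma_i^\alpha)_\alpha)$. Along a further subsequence, the law of $\omega$ under $\nu$ converges weakly to a finite measure $\nu_L$, for every $L$. For almost every $\omega$, the field $U$ of a column has law $\pi$. Given $U$, its spins are pairwise independent with law $q_U$.

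In the limit, the flips become $L$ independent columns $(U_l,\sigma_l)$ drawn from $\omega$. The member $\alpha$ lands if $j_\alpha+\sum_l\sigma_l^\alpha=0$, and $Z$ now denotes the number of members that land.

*Step 2: reversal.* The same flips lead back from the final syndrome, which also has law $\nu$. By (a), they see the fields $-U_l$. Thus, by (b) and (3), every continuous $\psi$ satisfies
$$\int\mathbb E[\psi(U_L)g_t(Z)]\,d\nu_L=\Psi(t)\int\psi(U)r(U)^n\,\pi(dU).\tag{4}$$
The linear growth of $g_t$ causes no difficulty, because $\nu[Z;Z\ge k]$ is uniformly small for large $k$.

Call $\alpha$ *central* if
$$\Big|j_\alpha-\sum_{l<L}\tanh(G-U_l)\Big|\le L^{2/3},$$
and let $Y$ count the central members that land. Seen from the final syndrome, the initial level of a landed solution is a sum of $L$ spins with conditional means $\tanh(G-U_l)$. Chebyshev's inequality and $\nu[Z;Z\ge2]=1$ give
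$$\int\mathbb E[Z-Y;\,Z\ge2]\,d\nu_L=O(L^{-1/3}).\tag{5}$$

Let $p_\alpha$ be the probability that $\alpha$ lands, given $\omega$ and $U_1,\dots,U_L$. For central $\alpha$, tilt its first $L-1$ spins by $e^{-\beta\sigma}$ so that their sum has mean $-j_\alpha$. Then $\beta=2G+O(L^{-1/3})$. By the local limit theorem for Bernoulli sums, the values $-j_\alpha\pm1$ have asymptotically equal tilted probabilities. Undoing the tilt and summing over the last spin gives, uniformly as $L\to\infty$,
$$p_\alpha=(1+o(1))\,r(U_L)\,p_\alpha^0,\tag{6}$$
where $p_\alpha^0$ does not depend on $U_L$.

*Step 3: a second moment bound.* Condition on $\omega$ and the fields, and let $\lambda$ be the sum of the $p_\alpha$ over central members. We claim that, for distinct central $\alpha,\beta$,
$$\mathbb E[Y\mid\alpha,\beta\text{ land}]=O(1+\lambda).$$

Condition further on all spins of $\alpha$ and $\beta$. The spins of any other member $\gamma$ remain independent in $l$, with means $\tanh(G+U_l)+\delta_{\gamma l}$. The centred spins $e_\gamma=\sigma^\gamma-\tanh(G+U)$ are orthogonal given $U$. Bessel's inequality therefore gives $\sum_\gamma\delta_{\gamma l}^2=O(1)$ for each $l$. With $c_0=\tanh(G-U_0)$, the central members fall into three groups.

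- If $|\delta_{\gamma l}|\le1/L$ for all $l$, then $\gamma$ lands with probability $O(p_\gamma)$. Only $O(L^3)$ members violate this condition.
- Among the latter, suppose $\sum_l|\delta_{\gamma l}|\le c_0L$. Then $\gamma$ starts above level $c_0L/2$ and has nonnegative mean displacement. It lands with probability exponentially small in $L$.
- Every remaining member has $\sum_l\delta_{\gamma l}^2\ge c_0^2L$, so there are $O(1)$ of them.

This proves the claim. Write $Y1_{Y\ge2}$ as the sum of $1/(Y-1)$ over ordered pairs of landed central members. Jensen's inequality gives
$$\mathbb E[Y(Y-1)]\le O(1+\lambda)\,\mathbb E[Y;Y\ge2].$$
Also $\operatorname{Var}Y\le\lambda$, so $Y\ge\lambda/2$ with probability at least $1/2$ when $\lambda\ge8$. For $\Lambda\ge8$ we obtain, uniformly in large $L$,
$$\int\mathbb E[Y(Y-1);\lambda\le\Lambda]\,d\nu_L=O(\Lambda),\qquad\int P(\lambda>\Lambda)\,d\nu_L\le2\lim\nu(Z\ge\Lambda/2).\tag{7}$$

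*Step 4: mutual independence.* We show by induction on $k\ge2$ that, for every $L$ and almost every $\omega$, any $k$ spins of a column are independent given $U$. Assume this for $k$, and suppose that it fails for $k+1$.

Then there are $\epsilon>0$ and a continuous $\psi$ such that, on a set of positive mass, some $k$-set $A$ and some $\gamma\notin A$ satisfy
$$|\mathbb E[\psi(U,\sigma^A)e_\gamma]|>2\epsilon.$$
A bounded number of flips lands all of $A$ with positive probability. By (a), these flips change the empirical version of this correlation by $o(1)$. So for some even $j_0$, the following event has $\nu$-mass bounded away from zero along a subsequence: there are $k$ typical solutions, and one more at level $j_0$, whose correlation exceeds $\epsilon$.

We bound this mass by performing $L$ flips, with $L$ large. Given $\omega$ and the fields, any central $k$-set $A$ and any $\gamma\notin A$ satisfy
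$$P(A\text{ lands and }\gamma\text{ ends at level }j_0)=O(L^{-1/2})\prod_{\alpha\in A}p_\alpha.\tag{8}$$

To see this, tilt the columns by $\exp(-\sum_{\alpha\in A}\beta_\alpha\sigma^\alpha)$, so that each $\alpha\in A$ has mean final level $0$. The tilt multiplies the probability in (8) and the probability that $A$ lands by the same factor. The spins of $A$ stay independent, so $A$ now lands with probability at least $cL^{-k/2}$.

Before the tilt, the covariance matrix of the $k+1$ spins is diagonal and bounded below. It stays uniformly positive definite, because the density of the tilt is bounded above and below. Esseen's inequality [4] bounds every atom of a sum of independent vectors by a constant times the integral of the modulus of its characteristic function over a fixed small ball. Here that integral is $O(L^{-(k+1)/2})$, which proves (8).

By Bessel's inequality, only $O_{\epsilon,\psi}(1)$ members $\gamma$ have correlation at least $\epsilon/2$ with a given $A$. When $\lambda\le\Lambda$, the sum of $\prod_{\alpha\in A}p_\alpha$ over central $k$-sets is at most $\Lambda^{k-2}\mathbb E[Y(Y-1)]$. By (5), (7) and (8), the limiting mass of our event is at most
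$$O(L^{-1/3})+2\lim\nu(Z\ge\Lambda/2)+O(\Lambda^{k-1}L^{-1/2}).$$
Letting $L\to\infty$ and then $\Lambda\to\infty$ gives a contradiction.

*Step 5: scaling.* Given $\omega$ and the fields, we now have
$$\mathbb E\,g_t(Y)=\prod_\alpha(1-tp_\alpha)-1+t\sum_\alpha p_\alpha,$$
where $\alpha$ runs over the central members. This expression is nondecreasing in each $tp_\alpha$.

Take $U,U'$ in the support of $\pi$, and $t,t'\in(0,1]$ with $t\,r(U)<t'r(U')$. By (6), for large $L$, the expression with parameter $t$ and $U_L$ near $U$ is at most the expression with parameter $t'$ and $U_L$ near $U'$. Moreover,
$$0\le g_t(Z)-g_t(Y)\le(Z-Y)1_{Z\ge2}.$$
Apply (4) with normalized functions $\psi\ge0$ supported near $U$ and near $U'$. Use (5), let $L\to\infty$, and then shrink the supports. The result is
$$r(U)^n\Psi(t)\le r(U')^n\Psi(t').$$

By continuity and symmetry, equality holds when $t\,r(U)=t'r(U')$. Hence $\Psi(t)/t^n$ is unchanged when $t$ is multiplied by $r(U)/r(U')$, as long as the argument stays in $(0,1]$. The function $r$ is strictly decreasing and the support of $\pi$ is infinite, so these ratios come arbitrarily close to $1$ without equalling it. Therefore $\Psi(t)/t^n$ is constant. ∎

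We now construct the fields for Gallager's code. From here on $|p-p_*|\le K^{-3}$, and we put $\theta=1-2p=\tanh F$. Let $F_*$ be the value of $F$ at $p_*$. We write $O^*(x)$ for $O(K^{O(1)}x)$, with constants depending only on $R$.

For $|G_i|\le F_*+1/K$ and $z_a\in[-1,1]$, consider the belief propagation equations
$$x_{ia}=G_i+\sum_{b\ni i,\,b\ne a}u_{bi},\qquad\tanh u_{ai}=z_a\prod_{j\in a,\,j\ne i}\tanh x_{ja}.$$
They map the cube $|u_{ai}|\le K^{-2}$ into $|u_{ai}|=O(\kappa)$. Their Jacobian is dominated entrywise by a fixed matrix that connects only neighbouring edges and has row and column sums $O^*(\kappa)$. So there is a unique solution in the cube. The influences of the $z_a$ on the messages have row and column sums $O^*(\kappa)$, and data beyond distance $d$ affect a message by $O(2^{-d})$.

Put $U_i=\sum_au_{ai}$, $m_i=\tanh(G_i+U_i)$ and $P_a=\prod_{i\in a}\tanh x_{ia}$. The Bethe free energy is
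$$B=\sum_a\ln\Big[\frac{1+z_aP_a}{2}\prod_{i\in a}2\cosh x_{ia}\Big]-(C-1)\sum_i\ln2\cosh(G_i+U_i).$$
It is stationary in the messages, so
$$\partial B/\partial G_i=m_i,\qquad\partial B/\partial z_a=P_a/(1+z_aP_a).\tag{9}$$
We set all $G_i=G\ge0$ and call $S(z)=B(z)-G\theta M$ the Bethe entropy.

Replacing $z$ by $z^i$ is equivalent to reversing $G_i$, up to the signs of the messages at $i$. On a tree, $U_i$ does not depend on $G_i$. Integrating (9) from $G_i=G$ to $G_i=-G$ then gives
$$U_i(z^i)=-U_i(z),\qquad B(z^i)-B(z)=\ln r(U_i(z)).\tag{10}$$
On a finite graph these identities hold up to $O^*(2^{-d})$ if the ball of radius $d$ around $i$ is a tree. Call a sequence of graphs *locally tree-like* if it has $o(M)$ cycles of each fixed length. The influence bounds and (10) give condition (a) for every such sequence.

For $0\le n\le2$ introduce two measures, on all sign vectors $z$ and $\sigma$ respectively:
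$$\mu(z)\propto e^{nB(z)},\qquad\mu'(\sigma)\propto e^{G\sum_i\sigma_i+(n-1)B(H\sigma)}.$$
By (9), their Dobrushin influence matrices $\mathsf c$ have row and column sums $O^*(\kappa)$.

We use three standard consequences of this condition [7, 9]. Let $\delta(f)$ be the vector of the largest changes of $f$ under single spin flips.

- The Gibbs measure on the infinite tree is unique. It is therefore the local limit along any locally tree-like sequence.
- Covariances obey $|\operatorname{Cov}(f,f')|\le\frac14\delta(f)^{T}(1-\mathsf c)^{-1}\delta(f')$.
- If $\delta(f)$ has bounded entries, a deviation of $f$ by $\epsilon M$ from its mean has exponentially small probability.

Let $\bar B(n,G)$ and $\bar m(n,G)$ be the limiting $\mu$-means of $B/M$ and $\sum_im_i/M$. Let $\pi$ be the limiting law of $U_i$. Integration in $n$ shows that
$$\Phi(n,G)=\lim M^{-1}\ln\sum_ze^{nB(z)}$$
exists, with $\partial_n\Phi=\bar B$ and $\partial_G\Phi=n\bar m$.

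**Lemma 1.** *For $|G-F_*|\le K^{-2}$, the law $\pi$ satisfies (3) and has infinite support. Along locally tree-like sequences, the magnetization under $\mu'$ tends to $\bar m(n,G)$, and the normalizing sum of $\mu'$ is $e^{M\Phi(n,G)+o(M)}$. In addition, $\bar m(1,G)=\tanh G$ and $\Phi(1,G)=\ln2\cosh G$.*

*Proof.* Equation (3) follows from (10). On the tree, $\mu$ has full support and $U_i$ is continuous in $z$. All $x_{ia}$ are positive, so flipping a distant $z_a$ changes $U_i$ by a nonzero amount. This amount tends to zero with the distance. Hence the support of $\pi$ is infinite.

Now let $0\le G\le F_*+1/K$. On the tree, draw $z$ from $\mu$. Then draw $\sigma$ from the Markov field whose finite marginals are given by the checks, the field $G$ and the incoming messages.

Flipping $\sigma_i$ together with the adjacent $z_a$ has density $r(U_i)^n$ in the first stage. In the second stage it has density $e^{-2G\sigma_i}/r(U_i)$. By (10), the product is the flip ratio of $\mu'$. By uniqueness, $\sigma$ has the law $\mu'$. Thus $\bar m$ and $\bar B$ are also the limiting $\mu'$-means of the magnetization and of $B/M$.

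At $n=1$ the measure $\mu'$ is a product, so $\bar m(1,G)=\tanh G$. At $G=0$ all messages vanish, and $\Phi(1,0)=\ln2$. Integrating in $G$ gives $\Phi(1,G)=\ln2\cosh G$, which matches the normalization of $\mu'$ at $n=1$. Integrating in $n$ completes the proof. ∎

We can now locate $\rho_g$. For $|G-F_*|\le K^{-2}$ we have $P_a=\kappa(1+o_K(1))$. Hence $\delta(B-\kappa\sum_az_a)$ has entries $o_K(1)\kappa$, while $\delta(\sum_im_i)$ has entries $O^*(\kappa)$. The covariance bound gives
$$\operatorname{Var}B=(1+o_K(1))(1-R)\kappa^2M.$$
It also shows that $\operatorname{Cov}(B,\sum_i m_i)$ and $\operatorname{Var}\sum_i m_i$ are $O^*(\kappa^2)M$. Differentiating at finite $M$, we obtain
$$\begin{aligned}\partial_n\bar B&=(1+o_K(1))(1-R)\kappa^2,&\partial_G\bar B&=\bar m+O^*(\kappa^2),\\ \partial_n\bar m&=O^*(\kappa^2),&\partial_G\bar m&=1-\tanh^2G+O^*(\kappa).\end{aligned}\tag{11}$$
In the limit these hold as bounds on difference quotients.

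By (11) and Lemma 1, the equation $\bar m(n,G)=\theta$ has a unique solution $G(n)=F+O^*(\kappa^2)$ in this range. It has Lipschitz constant $O^*(\kappa^2)$ in $n$, and $G(1)=F$. Put
$$\varphi(n)=\Phi(n,G(n))-n\theta G(n),\qquad s(n)=\varphi'(n)=\bar B(n,G(n))-\theta G(n).$$
Then $\varphi(1)=h(p)$. By (11), $s$ increases in $n$ with slope $(1+o_K(1))(1-R)\kappa^2$. It also increases in $p$, since its slope in $\theta$ is $-G+O^*(\kappa^2)$.

Since $\Phi(0,F)=(1-R)\ln2$, we have
$$\int_0^1\bar B(n,F)\,dn=\ln2\cosh F-(1-R)\ln2.$$
Together with the slope in (11), this determines $s(1)$ and gives
$$s(1+\rho)=h(p)-(1-R)\ln2+(1-R)\kappa^2\big(\rho+\tfrac12+o_K(1)\big).\tag{12}$$

Define $p_c$ by $s(1)=0$ and $p_b$ by $s(2)=0$. For $p$ between them, define $\rho_g$ by $s(1+\rho_g)=0$. Finally, let
$$\mathcal E(\rho)=h(p)-\varphi(1+\rho).\tag{13}$$
This proves (1) and the stated properties of $\rho_g$ and $\mathcal E$.

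The function (13) is the cavity version of the continuous branch of [8]: it is the exponent of $\langle e^{\rho S}\rangle$, as the next lemma shows. We do not use the replica expression for that branch.

Fix $n\in[1,2]$ and $G=G(n)$. Uniformly in $H$ and $z$,
$$S/M=o_K(1),\qquad\varphi(n)=(1-R)\ln2+o_K(1).\tag{14}$$
For $k=1,2$, a *$k$-tuple* consists of $k$ distinct vectors with a common syndrome and weights within $\sqrt M$ of $w$. It is *$\epsilon$-regular* if $|S/M-s(n)|\le\epsilon$ and the empirical law of $(U_i,\sigma_i^1,\dots,\sigma_i^k)$ is within $\epsilon$ of $\pi(dU)q_U^{\otimes k}$.

**Lemma 2.** *For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one over $H$, and for $k=1,2$,*
$$\sum_{k\text{-tuples}}e^{(n-k)S}\le e^{M(\varphi(n)+\epsilon)},\qquad\sum_{k\text{-tuples not }\epsilon\text{-regular}}e^{(n-k)S}\le e^{M(\varphi(n)-c)}.$$
*Along locally tree-like sequences, $\sum_{\sigma\ \mathrm{typical}}e^{(n-1)S}=e^{M\varphi(n)+o(M)}$.*

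*Proof.* We start with the last statement. By Lemma 1 and concentration, some weight $w+o(M)$ carries a fraction at least $1/(2M+2)$ of the normalizing sum of $\mu'$. The sums over adjacent weights near $w$ differ by bounded factors, because a flip changes $B$ by a bounded amount. The statement follows.

For the upper bounds, we condition on the local structure of $(H,z)$. The conditional ensemble is a coloured configuration model, as in Bordenave and Caputo [2]. Its moments have a Bethe form, as in Vontobel's count of graph covers [21].

*Step 1: expansion.* Fix $\gamma\in(0,1)$ depending only on $R$. With high probability, every nonempty set of $x\le\gamma^2e^{-3}M$ bits sends $\gamma K$ or more edges to fewer than $x/\sqrt K$ checks. Indeed, with $y=\lceil x/\sqrt K\rceil$, the union bound for size $x$ is
$$(eM/x)^{2x}\big(ex/(\gamma M)\big)^{\gamma Ky}\le\big(x/(eM)\big)^{x(\gamma\sqrt K/2-2)},$$
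and these terms have sum $o(1)$. Call a graph with this property an *expander*.

With high probability, the minimum distance is also at least $\delta_0M$, with $\delta_0>0$ depending only on $R$. A codeword of weight $x$ touches at most $Cx/2$ checks. For $x\le M/(10K)$, this is excluded by the union bound $(eM/x)^x(eKx/2M)^{Cx/2}$. For larger $x=\xi M$, a given vector is a codeword with probability at most
$$M^{O(1)}\Big(\frac{1+(1-2\xi)^K}{2}\Big)^{MC/K}.\tag{15}$$
This follows by viewing the values on the sockets as independent bits conditioned on their total. A union bound then excludes $1/(10K)\le\xi\le\delta_0$.

*Step 2: an inequality on expanders.* Let $b_i$ be arbitrary laws on $\{\pm1\}^k$. Put $q_i=q_{U_i}^{\otimes k}$ and $f_i=b_i/q_i$, and let $D_i$ be the relative entropy of $b_i$ with respect to $q_i$. Write $\hat\sigma=\sigma^1+\dots+\sigma^k$.

Let $\mathbb E_{ia}$ refer to the law proportional to $e^{x_{ia}\hat\sigma}$. Let $\mathbb E_a$ refer to the product of these laws over the sockets of $a$, conditioned on all $k$ vectors satisfying check $a$. Its marginals are the $q_i$. We claim that there is $\delta>0$, depending only on $R$, such that on an expander
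$$\sum_iD_i\le\delta M\quad\Longrightarrow\quad\sum_a\ln\mathbb E_a\prod_{i\in a}f_i\le\frac12\sum_iD_i.\tag{16}$$

Pinsker's inequality gives $\epsilon_i:=\max|f_i-1|=O(\sqrt{D_i})$. The $\epsilon_i$ are also bounded. Let $\bar\epsilon$ be their mean over the sockets of $a$.

Expand the check constraint in the $2^k$ characters $\chi$ of $\{\pm1\}^k$. Then $\mathbb E_a\prod_i f_i$ is a signed sum of the products $\prod_i\mathbb E_{ia}[\chi f_i]$, divided by $(1+z_aP_a)^k\ge1/2$. Expand further in the $f_i-1$. The constant term is $1$, and the linear terms vanish because the marginals are the $q_i$.

For the trivial character, $|\mathbb E_{ia}(f_i-1)|\le O^*(\kappa)\epsilon_i$. Its terms of order at least two therefore total $O^*(\kappa^2)\bar\epsilon^{\,2}$. For any other character, $|\mathbb E_{ia}\chi|\le1-p_*$. By Maclaurin's inequality, its terms of order at least two total at most
$$K^2\bar\epsilon^{\,2}(1-p_*+\bar\epsilon)^{K-2}.$$
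Thus a check with $\bar\epsilon\le p_*/2$ contributes at most $e^{-cK}\sum_{i\in a}D_i$ to the left side of (16). Together, these checks contribute $o_K(1)\sum_iD_i$.

Any other check contributes $O(1)$, since $\prod_i\mathbb E_{ia}f_i\le2$. Such a check has at least $\gamma K$ edges into the set $X=\{i:\epsilon_i\ge p_*/4\}$, for a suitable $\gamma$. We have $|X|=O(\sum_iD_i)$, so Step 1 applies when $\delta$ is small enough. These checks therefore contribute $O(K^{-1/2})\sum_iD_i$. This proves (16).

*Step 3: counting.* Fix $z$, a depth $d$, and a number $v$ of checks. Label each bit by its computation tree of depth $d$, ordered by socket numbers, on which $z_a$ is displayed for $a\le v$. Label each edge, and both of its sockets, by the label of its bit and the socket number at that bit.

Any matching that joins sockets of equal label reproduces all the labels. This follows by induction on the depth: each check socket still sees a bit with the same smaller tree, through the same socket number. The matchings thus split into classes. Within a class, the sockets of each label are matched uniformly and independently.

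Each message $u_{ai}$ is within $\eta$ of a function $\tilde u_{ai}$ of its edge label. We can always take $\eta=O(\kappa)$. When all checks are displayed, we can take $\eta=O(2^{-d})$.

For a tuple, let $b_i$ be the empirical law of the $k$ spins over all bits with the label of $i$. Put
$$\Delta_v=M^{-1}\sum_iD_i.$$
For fixed $b=(b_i)$, both $\Delta_v$ and $S/M$ vary by only $O^*(\eta)$ within a class.

Fix a class containing an expander, and fix one of the polynomially many possible $b$. At most $\exp\sum_i\operatorname{Ent}(b_i)$ spin assignments have these empirical laws, where $\operatorname{Ent}$ is the Shannon entropy. For each assignment, the values arriving at the check sockets are independent samples from the $b_i$, conditioned on their empirical laws. This conditioning has probability $M^{-O(1)}$, and it fixes $\sum\tilde u_{ai}\hat\sigma_i$. So all checks hold with probability at most
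$$M^{O(1)}\exp\Big(\sum_{(i,a)}\tilde u_{ai}\mathbb E_{b_i}\hat\sigma\Big)\prod_a\mathbb E_{\otimes b_i}\Big[1\{a\text{ holds}\}\,e^{-\sum_{i\in a}\tilde u_{ai}\hat\sigma_i}\Big].$$

Replace $\tilde u$ by the exact messages of an expander in the class, at a cost $O^*(\eta)M$ in the exponent. Then substitute
$$b_ie^{-u_{ai}\hat\sigma}=\frac{f_i\,e^{x_{ia}\hat\sigma}}{(2\cosh(G+U_i))^k},$$
$$\operatorname{Ent}(b_i)=-D_i-(G+U_i)\mathbb E_{b_i}\hat\sigma+k\ln2\cosh(G+U_i).$$
The logarithm of the mean number of tuples is at most
$$kS-\sum_iD_i+\sum_a\ln\mathbb E_a\prod_{i\in a}f_i+O^*(\eta)M+o(M).$$
By (16), whenever $\Delta_v\le\delta$, the mean number of tuples with the given $b$ is at most
$$\exp\big[kS-\tfrac12M\Delta_v+O^*(\eta)M+o(M)\big].\tag{17}$$

*Step 4: excluding large $\Delta_v$.* For $v=0$ there is a single bit label. Thus $\Delta_0=o_K(1)$ for $k=1$. For $k=2$, up to $o_K(1)$, it is the relative entropy of the joint type with respect to two independent Bernoulli($p$) bits.

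The number of pairs of vectors with weights within $\sqrt M$ of $w$ and this relative entropy at least $\delta/4$ is at most $e^{M(2h(p)-\delta/4+o(1))}$. By Step 1, we need only consider pairs at relative distance between $\delta_0$ and $2p+o(1)<1$. By (15), the expected number of these that have a common syndrome is at most
$$\exp M\big[(1-R)\ln2-\delta/4+o_K(1)\big].\tag{18}$$

Every other tuple starts with $\Delta_0<\delta/2$. Displaying one more check changes boundedly many labels, and so changes $\Delta_v$ by $o(1)$. If the final value exceeds $\delta/2$, some intermediate value lies in $(\delta/2,3\delta/4]$. Sum (17) over $z$ and $v$, with $\eta=O(\kappa)$, and use (14). The expected number of such tuples on expanders again obeys (18).

By (14), both groups are exponentially negligible in the lemma when $K$ is large. How large $K$ must be does not depend on $d$.

*Step 5: conclusion.* For the remaining tuples display all checks, and write $\Delta$ for the final value of $\Delta_v$. Equation (17) bounds the ensemble mean, restricted to expanders, of $\sum e^{(n-k)S+M\Delta/2}$ by
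$$e^{O^*(2^{-d})M+o(M)}\,\mathbb E_H\sum_ze^{nS(z)}.$$
The same bound holds when both sums are restricted to syndromes for which $S/M$ or the empirical law of the $U_i$ deviates from its limit. We use the deviation $\epsilon/2$ on the left and $\epsilon/4$ on the right.

A linear number of cycles of bounded length has superexponentially small probability. Indeed, it implies a linear number of disjoint ones, and the expected number of families of $j$ disjoint such cycles is at most $O(1)^j/j!$. Hence $\mathbb E_H\sum_ze^{nS}=e^{M\varphi(n)+o(M)}$. By concentration under $\mu$, the restricted sum is exponentially smaller, at a rate independent of $d$.

Outside the restricted set of syndromes, a tuple is $\epsilon$-regular if $\Delta$ and $2^{-d}$ are small enough in terms of $\epsilon$. This follows from Pinsker's inequality, because the label determines $U_i$ up to $O^*(2^{-d})$. Tuples with larger $\Delta$ are suppressed by the factor $e^{M\Delta/2}$. Taking $d$ large and applying Markov's inequality finishes the proof. ∎

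*Proof of Theorem 1.* Let $n=1+\max\{\rho,\rho_g\}$. Separating the cases $V\le e^S$ and $V>e^S$ gives
$$V^\rho1_{V\ge1}\le V^{n-1}\le e^{(n-1)S}+Ve^{(n-2)S}.$$
By Lemma 2, the sum of the left side over typical vectors is at most $e^{M\varphi(n)+o(M)}$.

For the opposite bound take $n\in(1+\rho_g,2]$, so that $s=s(n)>0$. By Lemma 2, there are at least $e^{M(\varphi(n)-(n-1)s-2\epsilon)}$ typical vectors that are $\epsilon$-regular. Their syndromes satisfy $S\ge(s-\epsilon)M$, and there are at most $e^{M(\varphi(n)-ns+3\epsilon)}$ such syndromes. Hence at least half of these vectors have $V+1\ge\frac12e^{M(s-5\epsilon)}$. It follows that
$$\sum_{\sigma\ \mathrm{typical}}V^\rho1_{V\ge1}\ge\exp M\big[\varphi(n)-(n-1-\rho)s(n)-O(\epsilon)\big].$$
Take $n=1+\rho$ if $\rho>\rho_g$, and let $n\downarrow1+\rho_g$ otherwise. Dividing by $\binom Mw$ proves (ii).

Now fix $n=1+\rho_g$ and $G=G(n)$. By (ii), $\mathcal N=e^{M\varphi(n)+o(M)}$ and $P_{II}$ is exponentially small. Given $\epsilon$, take $c$ from Lemma 2.

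The number of syndromes with $S>cM/2$ is at most $e^{M(\varphi(n)-c/2)+o(M)}$. On any other syndrome, a pair has weight $e^{(n-2)S}\ge e^{-cM/2}$. So at most $e^{M(\varphi(n)-c/2)}$ of those syndromes carry a pair that is not $\epsilon$-regular. This is condition (b).

Condition (a) was checked after (10), Lemma 1 supplies the conditions on $\pi$, and $|U_i|=O^*(\kappa)<G$. A diagonal choice gives sets of matrices, of probability tending to one, such that every sequence drawn from them satisfies the hypotheses of Theorem 3. That theorem gives (i). ∎

The result also describes the point where the IT estimate breaks down. Integrating (12) gives
$$\mathcal E(1)=(1-R)\ln2-h(p)-(1+o_K(1))(1-R)\kappa^2.$$
The first moment bound stops decaying exponentially when $\mathcal E(1)=0$. By (1), this happens at $\rho_g=\frac12+o_K(1)$. At that noise level, for large $K$, about half of all failures are two-way ties. The numerical value $\rho_g\simeq0.5$ reported in [8] at the IT threshold of the $(K,C)=(6,3)$ code is consistent with this, although our proof does not cover such small degrees.

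To summarize, for Gallager codes of large degree and $p_b<p<p_c$, the replica number at which the exponent freezes determines the entire law of the number of wrong candidates given a failure. The interval has width of order $\kappa^2$, and $\rho_g$ takes every value in $(0,1)$ across it. We have not treated $p\le p_b$, or typical sets that contain a range of weights. For small degrees, Theorem 3 reduces the same law to conditions on the cavity fields and on pairs of candidates, which remain to be proved.
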